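\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\bm{U}}
\newcommand{\eps}{\bm{\varepsilon}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Derivation of the Correlation Structure of Stationary
Circular Mixture Transition Distribution Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives short, self-contained proofs of the formulas of Ogata and
Shiohama for the circular autocorrelation function, the circular partial
autocorrelation function, and the spectral density of their strictly stationary
higher-order Markov process on the circle. When the first trigonometric moment of
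the binding density is real and positive, one contour integral solves the
Yule--Walker equations and yields both the autocorrelation function and the
spectral density. The partial autocorrelation function is obtained by row and
column operations on a determinant. That argument applies to every binding
density, so the zero mean direction assumed in the original partial
autocorrelation theorem can be dropped.

\medskip\noindent
\textbf{keywords:} circular statistics, Markov process, mixture transition
distribution, partial autocorrelation, spectral density, Yule--Walker equations
\end{abstract}

\section{Introduction}

Wind directions, animal headings, and times of day are naturally recorded as
points on a circle; see \cite{MJ} for the statistical theory of such data. For
angles observed over time, serial dependence is commonly measured by the
correlation coefficient of \cite{FL}, a normalized determinant of moments of
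sines and cosines.

\cite{WJ} introduced a family of first-order Markov processes on the circle,
whose circular autocorrelation function (CACF) was studied by \cite{HMSZ} and
\cite{AOST}. A route to longer dependence is the mixture transition distribution
(MTD) model of \cite{R}, whose bivariate distributions obey equations of
Yule--Walker type. For real-valued MTD models with linear conditional means,
autocorrelation recursions were obtained by \cite{MW} and \cite{ZKS}; the latter
authors also solve the recursion in the case of distinct roots.

\cite{OS} combined these two lines of work in the circular MTD-AR($p$) model.
Their main result, given in their Theorems~1--4, is that for a binding density
with zero mean direction, the CACF, the circular partial autocorrelation function
(CPACF), and the spectral density are built from those of two real
autoregressions. After deriving a matrix recursion, they treat the lagged moment
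matrices as diagonal and proceed in three separate ways. For the CACF, they quote
the solution of linear difference equations from \cite{W}. For the CPACF, they
split the prediction equations into two scalar systems, apply the scalar
determinant formula to each, and recombine the results. For the spectral density,
they construct two auxiliary autoregressive processes and match their variances.

In this study, we reprove all four theorems by a shorter route. We start from the
same recursion and observe that it has only one solution. Under zero mean
direction, it is then enough to write down a solution, which we do by a contour
integral. This integral shows at once that the moment matrices are diagonal,
identifies the spectral densities, and gives the CACF as a sum of residues. No
auxiliary process or theory of difference equations is needed. The CPACF is a
ratio of determinants from which a common factor cancels, so it requires no
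splitting and no condition on the mean direction.

The tools are classical. The integral identity is the orthogonality relation for
Bernstein--Szeg\H{o} weights \citep[Chapter~XI]{S}. Evaluating autocovariances by
residues is standard, and \cite{OS} use residues to evaluate their spectral
density. The determinant step is Schur's formula applied to the vector
correlation of \cite{H}. Our contribution is to arrange these tools into a short
proof, and we quote no result from time-series theory.

The paper proceeds as follows. Section~\ref{sec:2} defines the model and computes
its moments. Section~\ref{sec:3} states the four theorems, numbered as in
\cite{OS}, and Section~\ref{sec:4} concludes. The proofs are collected in
Appendix~\ref{sec:A}.

\section{The Circular Mixture Transition Distribution Model}\label{sec:2}

Let $g$ be a probability density on the circle, called the binding density. Fix
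signs $q_1,\ldots,q_p\in\{-1,1\}$ and weights $a_1,\ldots,a_p\geq0$ with $a_p>0$
and $\sum_i a_i=1$. Throughout, as in \cite{OS}, $\{\Theta_t\}_{t\in\mathbb{Z}}$
is a strictly stationary circular process, and the conditional density of
$\Theta_t$ given $\mathcal{F}_{t-1}=\sigma(\Theta_u:u<t)$ is
\begin{align}\label{eq:model}
\theta\longmapsto\sum_{i=1}^p a_i\,g(\theta-q_i\Theta_{t-i}).
\end{align}
Write $\int_{-\pi}^{\pi}e^{\ii m\theta}g(\theta)\,d\theta=\rho_m e^{\ii\mu_m}$
with $\rho_m\geq0$. For $m\neq0$ we have $\rho_m<1$, because $e^{\ii m\theta}$ is
not almost surely constant under a density. The following condition is imposed
only where it is mentioned.

\begin{ass}\label{ass}
The first trigonometric moment of $g$ is real and positive, that is, $\rho_1>0$
and $\mu_1=0$.
\end{ass}

This is implied by Assumptions~1 and~2 of \cite{OS}. Their further conditions,
that every $\rho_m$ is positive and that $\sum_m\rho_m^2<\infty$, will not be
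needed.

\subsection{First and second moments}

Shifting the variable of integration in each term of (\ref{eq:model}) gives
\begin{align}\label{eq:char}
E(e^{\ii m\Theta_t}\mid\mathcal{F}_{t-1})
=\rho_m e^{\ii\mu_m}\sum_{i=1}^p a_i e^{\ii mq_i\Theta_{t-i}}.
\end{align}
By stationarity, $|Ee^{\ii m\Theta_0}|\leq\rho_m|Ee^{\ii m\Theta_0}|$, so
$Ee^{\ii m\Theta_0}=0$ for $m\neq0$. Hence $\U_t=(\cos\Theta_t,\sin\Theta_t)^T$
has mean zero and $E(\U_t\U_t^T)=I_2/2$. The real and imaginary parts of
(\ref{eq:char}) with $m=1$ read
\begin{align}\label{eq:mean}
E(\U_t\mid\mathcal{F}_{t-1})=\sum_{i=1}^p\Phi_i\U_{t-i},
\qquad
\Phi_i=a_i\rho_1
\begin{pmatrix}\cos\mu_1&-\sin\mu_1\\ \sin\mu_1&\cos\mu_1\end{pmatrix}
\begin{pmatrix}1&0\\0&q_i\end{pmatrix}.
\end{align}
In the Euclidean operator norm, $\sum_i\|\Phi_i\|=\rho_1<1$.

\section{Correlation Structures of the Model}\label{sec:3}

For random column vectors $X$ and $Y$ of equal dimension, put
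\begin{align*}
[X,Y]=\det E(XY^T),\qquad
R(X,Y)=\frac{[X,Y]}{\{[X,X]\,[Y,Y]\}^{1/2}}.
\end{align*}
For unit vectors in the plane, $R$ is the coefficient of \cite{FL}.

\subsection{Circular autocorrelations}

The CACF at lag $k$ is $r_k^{(C)}=R(\U_k,\U_0)$. Let
$\Gamma_k=E(\U_k\U_0^T)$, with entries $\gamma_{k,jl}$.

\begin{thm}\label{th1}
For every binding density, $r_k^{(C)}=\det\Gamma_k/\det\Gamma_0$, and
$\{\Gamma_k\}_{k\in\mathbb{Z}}$ is the unique solution of
\begin{align}\label{eq:YW}
\Gamma_0=\tfrac12I_2,\qquad
\Gamma_{-k}=\Gamma_k^T,\qquad
\Gamma_k=\sum_{i=1}^p\Phi_i\Gamma_{k-i}\qquad(k\geq1).
\end{align}
\end{thm}

Under Assumption~\ref{ass}, we have $\Phi_i=\diag(b_{1,i},b_{2,i})$ with
$b_{1,i}=a_i\rho_1$ and $b_{2,i}=q_ia_i\rho_1$. For $j=1,2$, define
\begin{align*}
\phi_j(z)=1-\sum_{i=1}^p b_{j,i}z^i=\prod_{i=1}^{m_j}(1-G_{j,i}z)^{d_{j,i}},
\qquad
\sigma_j^2=\frac12-\sum_{i=1}^p b_{j,i}\gamma_{i,jj},
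\end{align*}
where $G_{j,1}^{-1},\ldots,G_{j,m_j}^{-1}$ are the distinct roots of $\phi_j$.
Their multiplicities $d_{j,i}$ sum to $p$, since $b_{j,p}\neq0$.

\begin{thm}\label{th2}
Under Assumption~\ref{ass}, $0<|G_{j,i}|<1$, and there are constants $A_{j,il}$
such that
\begin{align*}
r_k^{(C)}=\prod_{j=1}^2
\left(\sum_{i=1}^{m_j}G_{j,i}^k\sum_{l=0}^{d_{j,i}-1}A_{j,il}\,k^l\right),
\qquad k\geq0.
\end{align*}
If all $d_{j,i}=1$, the $j$th factor is $\sum_{i=1}^pA_{j,i}G_{j,i}^k$, where
\begin{align}\label{eq:const}
A_{j,i}=\frac{2\sigma_j^2\,G_{j,i}^{\,p-1}}
{\phi_j(G_{j,i})\prod_{l\neq i}(G_{j,i}-G_{j,l})}.
\end{align}
These constants are also determined by $\Gamma_1,\ldots,\Gamma_p$ through the
equations $2\gamma_{k,jj}=\sum_iA_{j,i}G_{j,i}^k$, $k=1,\ldots,p$.
\end{thm}

\begin{rem}[MTD-AR(1) case]
Under Assumption~\ref{ass}, $G_{1,1}=\rho_1$, $G_{2,1}=q_1\rho_1$, and
$2\sigma_j^2=1-\rho_1^2$. Thus $A_{1,1}=A_{2,1}=1$ and
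$r_k^{(C)}=(q_1\rho_1^2)^k$ for $k\geq0$, in agreement with \cite{AOST}.
\end{rem}

\subsection{Circular partial autocorrelations}

For $s\geq1$, let $\eps$ and $\eps^*$ be the residuals of $\U_s$ and $\U_0$ after
least-squares projection onto the coordinates of $\U_1,\ldots,\U_{s-1}$. These
are the forward and backward innovations used by \cite{MVK} and \cite{D}. The
CPACF of \cite{OS} is $\psi_s^{(C)}=R(\eps,\eps^*)$.

\begin{thm}\label{th3}
For every binding density and every $s\geq1$, the CPACF is well defined and
\begin{align}\label{eq:cpacf}
\psi_s^{(C)}=
\left.
\begin{vmatrix}
\Gamma_0&\cdots&\Gamma_{2-s}&\Gamma_1\\
\Gamma_1&\cdots&\Gamma_{3-s}&\Gamma_2\\
\vdots&&\vdots&\vdots\\
\Gamma_{s-1}&\cdots&\Gamma_1&\Gamma_s
\end{vmatrix}
\middle/
\begin{vmatrix}
\Gamma_0&\cdots&\Gamma_{2-s}&\Gamma_{1-s}\\
\Gamma_1&\cdots&\Gamma_{3-s}&\Gamma_{2-s}\\
\vdots&&\vdots&\vdots\\
\Gamma_{s-1}&\cdots&\Gamma_1&\Gamma_0
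\end{vmatrix}
\right. .
\end{align}
Moreover, $\psi_p^{(C)}=q_pa_p^2\rho_1^2$, and $\psi_s^{(C)}=0$ for $s>p$. Under
Assumption~\ref{ass}, $\Gamma_{-k}=\Gamma_k$, and $\psi_s^{(C)}$ is the product
of the ordinary lag $s$ partial autocorrelations of $\{\cos\Theta_t\}$ and
$\{\sin\Theta_t\}$.
\end{thm}

With $\Gamma_{-k}=\Gamma_k$, (\ref{eq:cpacf}) is exactly the formula in Theorem~3
of \cite{OS}.

\begin{rem}[MTD-AR(2) case]
Whatever the mean direction, $\psi_1^{(C)}=r_1^{(C)}$,
$\psi_2^{(C)}=q_2a_2^2\rho_1^2$, and all later values vanish. No determinant of
order four or six has to be expanded.
\end{rem}

\subsection{Spectral density}

Following \cite{OS}, we define the spectral density of the circular process by
\begin{align*}
f_\Theta(\omega)=\frac{1}{2\pi}\sum_{k=-\infty}^{\infty}
e^{-\ii k\omega}\det\Gamma_k.
\end{align*}

\begin{thm}\label{th4}
Under Assumption~\ref{ass}, this series converges absolutely and
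\begin{align*}
f_\Theta(\omega)=\int_{-\pi}^{\pi}f_1(\lambda)f_2(\omega-\lambda)\,d\lambda,
\qquad
f_j(\omega)=\frac{1-2\sum_{i=1}^pb_{j,i}\gamma_{i,jj}}
{4\pi|\phi_j(e^{-\ii\omega})|^2}.
\end{align*}
Here $f_1$ and $f_2$ are the spectral densities of $\{\cos\Theta_t\}$ and
$\{\sin\Theta_t\}$.
\end{thm}

\section{Conclusion}\label{sec:4}

The correlation structure of the stationary MTD-AR($p$) process follows from a
uniqueness argument, one contour integral, and one determinant identity. The
Yule--Walker characterization, the CPACF formula, and the cutoff of the CPACF
after lag $p$ hold for every binding density. The product formulas and the
convolution formula are proved under Assumption~\ref{ass}, which covers the
setting of \cite{OS}. Their results on maximum likelihood estimation are a
separate matter and have not been considered here.

\appendix
\section{Appendix}\label{sec:A}

This appendix proves the theorems in the order in which they were stated. All
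contour integrals run counterclockwise over the unit circle.

\begin{proof}[\textbf{Proof of Theorem~\ref{th1}}]
The formula for $r_k^{(C)}$ and the relation $\Gamma_{-k}=\Gamma_k^T$ follow from
stationarity, and $\Gamma_0$ was found in Section~\ref{sec:2}. For the recursion,
multiply (\ref{eq:mean}) at $t=k\geq1$ by $\U_0^T$ and take expectations.

Let $\Delta_k$ be the difference of two solutions, and put
$M=\max_{|k|\leq p}\|\Delta_k\|$. For $1\leq k\leq p$, the recursion gives
$\|\Delta_k\|\leq\rho_1M$. Since $\Delta_0=0$ and $\Delta_{-k}=\Delta_k^T$, we
get $M\leq\rho_1M$. Hence $M=0$, and the recursion gives $\Delta_k=0$ for all $k$.
\end{proof}

By uniqueness, we can find $\Gamma_k$ by exhibiting any solution of (\ref{eq:YW}).

\begin{lem}\label{lem}
Under Assumption~\ref{ass}, $\phi_j$ has no zero in $|z|\leq1$, every $\Gamma_k$
is diagonal, and
\begin{align}\label{eq:int}
\gamma_{k,jj}
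=\frac{\sigma_j^2}{2\pi}\int_{-\pi}^{\pi}
\frac{e^{\ii k\omega}\,d\omega}{|\phi_j(e^{-\ii\omega})|^2}
=\frac{\sigma_j^2}{2\pi\ii}\oint\frac{z^{k-1}\,dz}{\phi_j(z)\phi_j(1/z)},
\qquad k\in\mathbb{Z}.
\end{align}
\end{lem}

\begin{proof}[\textbf{Proof}]
For $|z|\leq1$, we have $|\phi_j(z)-1|\leq\rho_1<1$, which proves the first
claim. The two integral expressions agree by the substitution $z=e^{\ii\omega}$.
Let $c_{j,k}$ be their value when $\sigma_j^2$ is replaced by the constant
$\tau_j>0$ that makes $c_{j,0}=1/2$. The weight $|\phi_j(e^{-\ii\omega})|^{-2}$
is even, so $c_{j,k}$ is real and $c_{j,-k}=c_{j,k}$. Since
$z^k-\sum_ib_{j,i}z^{k-i}=z^k\phi_j(1/z)$, Cauchy's formula gives
\begin{align*}
c_{j,k}-\sum_{i=1}^pb_{j,i}c_{j,k-i}
=\frac{\tau_j}{2\pi\ii}\oint\frac{z^{k-1}}{\phi_j(z)}\,dz
=\begin{cases}0,&k\geq1,\\ \tau_j,&k=0.\end{cases}
\end{align*}
The case $k\geq1$ shows that $\diag(c_{1,k},c_{2,k})$ solves (\ref{eq:YW}), so it
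equals $\Gamma_k$. The case $k=0$ then says that $\tau_j=\sigma_j^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2}}]
By Lemma~\ref{lem}, $0<|G_{j,i}|<1$ and
$r_k^{(C)}=(2\gamma_{k,11})(2\gamma_{k,22})$. Fix $j$ and omit it from $\phi_j$,
$G_{j,i}$, and $d_{j,i}$. The contour integrand in (\ref{eq:int}) is
\begin{align*}
\frac{z^{k+p-1}}{\phi(z)\prod_i(z-G_i)^{d_i}},
\end{align*}
and for $k\geq0$ its only poles in the unit disk are the $G_i$. Near $G_i$, it is
$z^k(z-G_i)^{-d_i}$ times a holomorphic function that does not depend on $k$. As
$z^k=\sum_l\binom{k}{l}G_i^{k-l}(z-G_i)^l$, the residue is $G_i^k$ times a
polynomial in $k$ of degree less than $d_i$. Summing the residues gives the $j$th
factor, and simple poles give (\ref{eq:const}). In that case, the matrix
$(G_i^k)_{k,i=1}^p$ is invertible because the $G_i$ are distinct and nonzero,
which proves the last claim.
\end{proof}

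\begin{proof}[\textbf{Proof of Theorem~\ref{th3}}]
Form the stacked column vectors
\begin{align*}
V=(\U_1,\ldots,\U_{s-1}),\qquad X=(V,\U_s),\qquad Y=(V,\U_0),
\end{align*}
with $[V,V]=1$ if $s=1$. The numerator in (\ref{eq:cpacf}) is $[X,Y]$, and the
denominator is $[X,X]$. Also $[Y,Y]=[X,X]$, since $Y$ is a reordered time shift
of $X$.

We have $[X,X]>0$. Indeed, in a nontrivial combination $\sum_iv_i^T\U_i$, take
the last $i$ with $v_i\neq0$. Given $\mathcal{F}_{i-1}$, the combination vanishes
for at most two values of $\Theta_i$, and $\Theta_i$ has a conditional density.
So the combination is almost surely nonzero.

Subtracting a linear function of $V$ from the last block of $X$ or $Y$ is a row
or column operation and preserves these determinants. We may therefore replace
$X$ by $(V,\eps)$ and $Y$ by $(V,\eps^*)$. Both residuals are orthogonal to $V$,
so
\begin{align*}
[X,Y]=[V,V][\eps,\eps^*],\quad
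[X,X]=[V,V][\eps,\eps],\quad
[Y,Y]=[V,V][\eps^*,\eps^*].
\end{align*}
Cancelling $[V,V]$ gives $R(\eps,\eps^*)=R(X,Y)=[X,Y]/[X,X]$, which is
(\ref{eq:cpacf}).

Now let $s\geq p$, and set $\Phi_s=O$ if $s>p$. Since $Y$ is
$\mathcal{F}_{s-1}$-measurable, (\ref{eq:mean}) allows us to replace $\U_s$ in
$[X,Y]$ by $\sum_{i=1}^p\Phi_i\U_{s-i}$. Row operations remove the terms with
$i<s$ and leave $\Phi_s\U_0$. Thus $[X,Y]=[Y,Y]\det\Phi_s$, and
$\psi_s^{(C)}=\det\Phi_s$. This is $q_pa_p^2\rho_1^2$ for $s=p$ and zero for
$s>p$.

Under Assumption~\ref{ass}, Lemma~\ref{lem} shows that $\Gamma_{-k}=\Gamma_k$ and
that the cosines are orthogonal to the sines at all lags. The projections then
act coordinatewise, and the three matrices in $R(\eps,\eps^*)$ are diagonal. This
gives the product formula.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th4}}]
Equation (\ref{eq:int}) says that
$\gamma_{k,jj}=\int_{-\pi}^{\pi}e^{\ii k\omega}f_j(\omega)\,d\omega$, so $f_1$
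and $f_2$ are the stated spectral densities. Being smooth and periodic, $f_2$ is
the sum of its absolutely convergent Fourier series. Termwise integration gives
\begin{align*}
\int_{-\pi}^{\pi}f_1(\lambda)f_2(\omega-\lambda)\,d\lambda
=\frac{1}{2\pi}\sum_{k=-\infty}^{\infty}
e^{-\ii k\omega}\gamma_{k,11}\gamma_{k,22},
\end{align*}
again with absolute convergence. Finally,
$\gamma_{k,11}\gamma_{k,22}=\det\Gamma_k$ by Lemma~\ref{lem}.
\end{proof}

\end{document}
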